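# A SHORT PROOF OF LIU'S STRONG CONVERGENCE THEOREM FOR GENERALIZED VARIATIONAL INEQUALITIES AND RELATIVELY WEAK NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Y. Liu [East Asian Math. J. 28 (2012), 265–280] on a hybrid generalized $f$-projection algorithm. Each step of the algorithm minimizes the squared norm plus a convex function. Adding the resulting optimality inequalities gives one estimate, which both shows that the algorithm is well defined and identifies its limit. Liu's hypotheses on the mappings and on $f$ are kept. The space is still uniformly convex, but uniform smoothness is relaxed to Fréchet differentiability of the norm, and the conditions on the parameters are weakened.

*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25.

*Key words and phrases.* Generalized variational inequality, relatively weak nonexpansive mapping, generalized $f$-projection, three-point inequality.

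## 1. Introduction

Throughout, $B$ is a real uniformly convex Banach space with a Fréchet differentiable norm, and $B^*$ is its dual. Every uniformly convex and uniformly smooth space is of this kind. For $x\in B$, let $Jx\in B^*$ be the unique functional with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts (see [12]):

(i) $B$ is reflexive and $\|\cdot\|^2$ is strictly convex;

(ii) $J:B\to B^*$ is a norm-to-norm continuous bijection, whose inverse is the duality mapping $J^*$ of $B^*$;

(iii) the derivative of $\|\cdot\|^2$ at $x$ is $2Jx$.

Fix a nonempty closed convex set $K\subset B$, a mapping $T:K\to2^{B^*}$ with nonempty values, and a function $f:K\to\mathbb R$. We write $\Omega$ for the set of $x\in K$ at which some $u\in Tx$ satisfies the generalized variational inequality

$$\langle u,y-x\rangle+f(y)-f(x)\ge0,\qquad\forall y\in K. \tag{1.1}$$

Wu and Huang [14] adapted Alber's generalized projection [1] to such problems. Fan, Liu and Li [5] used the resulting $f$-projection to approximate solutions under a compactness assumption on $J-\rho T$. Liu [10] removed that assumption by means of a shrinking projection scheme, a type of method due to Takahashi, Takeuchi and Kubota [13]. In the terminology of Section 2, the result is as follows.

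**Theorem L.** (Liu [10], Theorem 3.1) *Suppose that $B$ is uniformly convex and uniformly smooth, and that:*

(A1) *$f:K\to[0,\infty)$ is convex and lower semi-continuous;*

(A2) *$T$ is upper semi-continuous with closed values and, for some $\rho>0$,*

$$\langle u,J^*(Jx-\rho u)\rangle\ge0,\qquad\forall x\in K,\ u\in Tx, \tag{1.2}$$

$$\langle u,p\rangle+f(p)\le0,\qquad\forall x\in K,\ u\in Tx,\ p\in\Omega; \tag{1.3}$$

(A3) *$S:K\to K$ is relatively weak nonexpansive and $F:=\Omega\cap F(S)\ne\emptyset$.*

*If $\alpha_n\in[0,1)$, $\beta_n\in(0,1)$, $\limsup\alpha_n<1$ and $\liminf\beta_n(1-\beta_n)>0$, then the iterates $x_n$ of scheme (3.1) below converge strongly to $\pi_F^fJx_0$.*

The proof in [10] rests on six lemmas. They include norm inequalities of Xu and of Chang, a fixed point reformulation of (1.1), and the closedness and convexity of $\Omega$. It also uses the continuity of the $f$-projection and the uniform continuity of $J$ and $J^*$ on bounded sets.

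We know of no other proof of Theorem L, but several works are close to it. Li, Huang and O'Regan [9] applied $f$-projections to relatively nonexpansive mappings. Kimura and Takahashi [8] analyzed shrinking projections through a theorem on Mosco convergence. From their approach we borrow two ideas: testing at a point common to all the shrinking sets, and controlling the parameters only along a subsequence. The principle that a small total decrease forces each stage of a composite step to be small underlies the theory of strongly relatively nonexpansive sequences; see Aoyama, Kohsaka and Takahashi [2].

Our purpose is to prove Theorem L directly, with neither Mosco convergence nor composition theorems. We read every step of the algorithm as a minimization, as is customary for Bregman centroids [11] and mirror descent [3], and we keep the minimum values in the estimates. These values control all the errors at once. In particular, the limit $q$ turns out to satisfy $0\in Tq$ and $f(q)=0$, so it solves (1.1) trivially. Only two elementary lemmas are needed. Both are known, and both are proved below.

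## 2. Preliminaries

Arrows denote convergence in norm. The mapping $T$ is *upper semi-continuous* if $\{x\in K:Tx\subset W\}$ is open in $K$ whenever $W\subset B^*$ is open.

Let $f$ satisfy (A1) and let $\rho>0$. We keep the notation of [10]:

$$V(\phi,y)=\|\phi\|^2-2\langle\phi,y\rangle+\|y\|^2,\qquad V_2(x,y)=V(Jx,y),$$

$$G(\phi,y)=V(\phi,y)+2\rho f(y),\qquad G_2(x,y)=G(Jx,y).$$

Here $\phi\in B^*$ and $x,y\in B$, with $y\in K$ in the second line. The function $V_2$ is continuous, and

$$V(\phi,y)\ge(\|\phi\|-\|y\|)^2\ge0=V(\phi,J^*\phi). \tag{2.1}$$

**Definition 1.** ([1, 14]) For $C\subset K$, the points $\pi_C\phi$ and $\pi_C^f\phi$ are the minimizers over $C$ of $V(\phi,\cdot)$ and $G(\phi,\cdot)$, respectively, whenever these exist and are unique.

This is the case if $C$ is nonempty, closed and convex, because $B$ is reflexive and both functions are strictly convex, lower semi-continuous and, by (2.1), coercive.

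**Definition 2.** (see [10]) A mapping $S:K\to K$ with fixed point set $F(S)$ is *relatively weak nonexpansive* if

(a) $V_2(Sx,p)\le V_2(x,p)$ for all $x\in K$ and $p\in F(S)$;

(b) $a_n\in K$, $a_n\to q$ and $a_n-Sa_n\to0$ imply $q\in F(S)$.

The first lemma is the three-point inequality of Chen and Teboulle [4]. The second is a special case of a result of Kamimura and Takahashi [7].

**Lemma 2.1.** *Let $C\subset B$ be convex, let $g:C\to\mathbb R$ be convex, and let $b$ minimize $h=\|\cdot\|^2+g$ over $C$. Then*

$$h(b)+V_2(b,p)\le h(p),\qquad\forall p\in C.$$

*Proof.* For $0<t<1$, minimality of $b$ and convexity of $g$ give

$$0\le\frac{\|b+t(p-b)\|^2-\|b\|^2}{t}+g(p)-g(b).$$

As $t\downarrow0$, the right side tends to $2\langle Jb,p-b\rangle+g(p)-g(b)=h(p)-h(b)-V_2(b,p)$. □

**Lemma 2.2.** *If $V_2(a_n,b_n)\to0$ and one of the sequences $\{a_n\}$, $\{b_n\}$ converges to $q$, then so does the other.*

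*Proof.* By (2.1), both $\|a_n\|$ and $\|b_n\|$ tend to $\|q\|$, and hence $\langle Ja_n,b_n\rangle\to\|q\|^2$. If $q=0$, we are done. Otherwise, for large $n$,

$$2\ge\left\|\frac{a_n}{\|a_n\|}+\frac{b_n}{\|b_n\|}\right\|\ge1+\frac{\langle Ja_n,b_n\rangle}{\|a_n\|\,\|b_n\|}\to2.$$

By uniform convexity the difference of the two unit vectors tends to $0$, so $a_n-b_n\to0$. □

## 3. Main results

Liu's scheme starts from $x_0\in K$ and $C_0=K$. With the names $v_n$ and $w_n$ given to two intermediate points, it reads

$$\begin{cases}
z_n=\pi_K(\beta_nJx_n+(1-\beta_n)JSx_n),\qquad u_n\in Tz_n,\\
v_n=J^*(Jz_n-\rho u_n),\qquad w_n=\pi_K^fJv_n,\\
y_n=J^*(\alpha_nJx_n+(1-\alpha_n)Jw_n),\\
C_{n+1}=\{y\in C_n:G_2(y_n,y)\le G_2(x_n,y)\},\\
x_{n+1}=\pi^f_{C_{n+1}}Jx_0.
\end{cases}\tag{3.1}$$

Of the parameters we require only that

$$\alpha_n,\beta_n\in[0,1],\qquad\limsup_{n\to\infty}\,(1-\alpha_n)\beta_n(1-\beta_n)>0. \tag{3.2}$$

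Liu's conditions imply (3.2), so the next theorem contains Theorem L.

**Theorem 3.1.** *Let $B$ be a uniformly convex Banach space with a Fréchet differentiable norm, and let $K\subset B$ be nonempty, closed and convex. Assume (A1)–(A3) and (3.2). Then scheme (3.1) is well defined, $\pi_F^fJx_0$ exists, and $x_n\to\pi_F^fJx_0$.*

*Proof.* We begin with the basic estimate. Suppose that $x_n\in K$ has been constructed, and let $p\in F$. Up to an additive constant, $V(\phi,\cdot)$ equals $\|\cdot\|^2-2\langle\phi,\cdot\rangle$, which is affine in $\phi$. Hence, by Definition 1 and (2.1),

$$\begin{array}{lll}
z_n\ \text{ minimizes}&\beta_nV_2(x_n,\cdot)+(1-\beta_n)V_2(Sx_n,\cdot)&\text{over }K,\\
v_n\ \text{ minimizes}&V_2(z_n,\cdot)+2\rho\langle u_n,\cdot\rangle&\text{over }B,\\
w_n\ \text{ minimizes}&V_2(v_n,\cdot)+2\rho f&\text{over }K,\\
y_n\ \text{ minimizes}&\alpha_nV_2(x_n,\cdot)+(1-\alpha_n)V_2(w_n,\cdot)&\text{over }B.
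\end{array}$$

Apply Lemma 2.1 to the first three lines, using $V_2(Sx_n,p)\le V_2(x_n,p)$ in the first:

$$\begin{aligned}
\beta_nV_2(x_n,z_n)+(1-\beta_n)V_2(Sx_n,z_n)+V_2(z_n,p)&\le V_2(x_n,p),\\
V_2(z_n,v_n)+2\rho\langle u_n,v_n\rangle+V_2(v_n,p)&\le V_2(z_n,p)+2\rho\langle u_n,p\rangle,\\
V_2(v_n,w_n)+2\rho f(w_n)+V_2(w_n,p)&\le V_2(v_n,p)+2\rho f(p).
\end{aligned}$$

We have $\langle u_n,v_n\rangle\ge0$ by (1.2), and $\langle u_n,p\rangle+f(p)\le0$ by (1.3). Adding the three inequalities therefore gives $E_n+V_2(w_n,p)\le V_2(x_n,p)$, where

$$E_n=\beta_nV_2(x_n,z_n)+(1-\beta_n)V_2(Sx_n,z_n)+V_2(z_n,v_n)+V_2(v_n,w_n)+2\rho f(w_n)$$

is a sum of nonnegative terms. The function minimized by $y_n$ is nonnegative, so Lemma 2.1 now yields

$$V_2(y_n,p)\le\alpha_nV_2(x_n,p)+(1-\alpha_n)V_2(w_n,p)\le V_2(x_n,p)-(1-\alpha_n)E_n. \tag{3.3}$$

The condition defining $C_{n+1}$ is $V_2(y_n,y)-V_2(x_n,y)\le0$. Its left side is continuous and affine in $y$, and by (3.3) the condition holds on $F$. By induction, every $C_n$ is closed and convex and contains $F$. Thus the scheme is well defined.

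Next we prove convergence. Put $H=G_2(x_0,\cdot)$. For $n\ge1$, the point $x_n$ minimizes $H$ over $C_n$, and $C_n\supset C_{n+1}\supset F$. So $\{H(x_n)\}_{n\ge1}$ is nondecreasing, with a limit $\ell\le\inf_FH$. By (2.1), $\{x_n\}$ is bounded, and so a subsequence converges weakly to some $q$. The sets $C_n$ are weakly closed and $H$ is weakly lower semi-continuous, whence

$$q\in\bigcap_nC_n\qquad\text{and}\qquad H(q)\le\ell. \tag{3.4}$$

For any $q$ satisfying (3.4), the definition of $C_{n+1}$ and Lemma 2.1 give

$$V_2(y_n,q)\le V_2(x_n,q)\le H(q)-H(x_n)\le\ell-H(x_n)\to0.$$

By Lemma 2.2, $x_n\to q$ and $y_n\to q$. In particular, only one point satisfies (3.4).

It remains to identify $q$. Fix $p\in F$. By (3.3) and the continuity of $V_2$,

$$0\le(1-\alpha_n)E_n\le V_2(x_n,p)-V_2(y_n,p)\to0.$$

By (3.2), we may pass to a subsequence on which $1-\alpha_n$, $\beta_n$ and $1-\beta_n$ are bounded away from $0$. Along it, each of

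$$V_2(x_n,z_n),\quad V_2(Sx_n,z_n),\quad V_2(z_n,v_n),\quad V_2(v_n,w_n),\quad f(w_n)$$

tends to $0$. Lemma 2.2 shows in turn that $z_n$, $Sx_n$, $v_n$ and $w_n$ tend to $q$. Consequently

$$q\in F(S),\qquad0\le f(q)\le\liminf f(w_n)=0,\qquad\rho u_n=Jz_n-Jv_n\to0.$$

If $0\notin Tq$, then the closed set $Tq$ lies in the open set $\{u:\|u\|>\varepsilon\}$ for some $\varepsilon>0$. By upper semi-continuity so does $Tz_n$ for large $n$, contradicting $u_n\to0$. Thus $0\in Tq$. Since $f(q)=0\le f$, the point $q$ solves (1.1) with $u=0$.

Hence $q\in F$, and $q$ minimizes $H$ over $F$ because $H(q)\le\ell\le\inf_FH$. Any minimizer of $H$ over $F$ then satisfies (3.4), and so equals $q$. That is, $q=\pi_F^fJx_0$. □

The case without a fixed point constraint follows at once.

**Corollary 3.2.** *Let $B$ and $K$ be as in Theorem 3.1. Assume (A1), (A2) and $\Omega\ne\emptyset$, and let $\alpha_n\in[0,1]$ satisfy $\liminf\alpha_n<1$. Then the iterates of (3.1), with $z_n$ replaced by $x_n$, converge strongly to $\pi_\Omega^fJx_0$.*

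*Proof.* Apply Theorem 3.1 with $S=I$ and $\beta_n=1/2$, for which $z_n=\pi_KJx_n=x_n$. □

**Remark 1.** In [10], projections are defined only onto closed convex sets. The proof above did not need $F$ to be such a set, but it is one, because

$$F=\{p\in K:\ V_2(Sx,p)\le V_2(x,p)\ \text{ and }\ \langle u,p\rangle+f(p)\le0\ \text{ for all }x\in K,\ u\in Tx\}.$$

The inclusion $\subset$ holds by hypothesis. Conversely, let $p$ belong to the right side, and take $x=p$ and $u\in Tp$. Then $V_2(Sp,p)=0$. Also, $v=J^*(Jp-\rho u)$ minimizes $V_2(p,\cdot)+2\rho\langle u,\cdot\rangle$, so (1.2) gives

$$0\le V_2(p,v)\le V_2(p,v)+2\rho\langle u,v\rangle\le2\rho\langle u,p\rangle\le-2\rho f(p)\le0.$$

Lemma 2.2, applied to constant sequences, gives $Sp=p=v$. Thus $u=0$ and $f(p)=0$, and $p\in F$. In particular $f$ vanishes on $F$, so the limit in Theorem 3.1 is also Alber's projection $\pi_FJx_0$.
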